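# Shannon's Approximations versus Exact Guesswork

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question studied is whether the growth rate of guesswork, the average number of guesses needed to find a long string, can be obtained from Shannon's approximations of increasing order, as the entropy can. The answer is no, even for mixing finite-state languages and exact $k$-gram probabilities. For every alphabet size $n\ge2$ and every $\varepsilon>0$ there is such a language whose guesswork grows by a factor of at most $1+\varepsilon$ per letter, while the approximations of all orders give at least $n-\varepsilon$. Guessing in the order suggested by any of them, with ties broken at random, also costs a factor of at least $n-\varepsilon$. For an explicit four-state language the approximations converge to a wrong value, given by Onsager's solution of the two-dimensional Ising model. Up to an affine term, the free energy of every nearest-neighbour model on the square lattice, with finitely many spin values and finite interactions, arises in the same way. It is undecidable whether the approximations of a given finite-state language converge to the correct value. On the positive side, for finite-state languages satisfying Kaijser's condition the growth rates of all moments of sufficiently small order converge exponentially fast to the correct ones.

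## 1. Introduction

The strength of a password is often measured by its guesswork, the average number of attempts made by an attacker who tries the most probable candidates first. The probabilities of long strings are rarely known. They are therefore commonly extrapolated from the frequencies of $k$-grams, by means of the approximations of order $k$ introduced by Shannon [1]. The same models are used to order the guesses in actual attacks [2,3].

Guesswork was related to Shannon entropy by Massey [4] and to Rényi entropy by Arikan [5]. Its growth rate for Markov and more general sources was determined by Malone and Sullivan [6] and by Pfister and Sullivan [7]. Guessing with a wrong model was studied by Sundaresan [8]. Andersson [9] evaluated the guesswork of English in zero, first and second order, and her expressions grow by factors of about 26, 20.8 and 14.4 per letter. It is natural to continue this sequence and to regard its limit as the guesswork of the language itself.

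For entropy this procedure is correct for every stationary source [1, Theorem 6]. For guesswork the closest earlier result is due to Wu *et al.* [10, Theorem 2.5]. They prove that the Rényi entropy rates of the approximations converge to the true rate if all conditional probabilities are bounded away from zero and the past is forgotten exponentially fast, uniformly over all strings. This covers an irreducible aperiodic Markov chain observed through a strictly positive channel. It leaves open general finite-state sources, which are the sources Shannon used to model language.

In this paper the procedure is shown to fail for mixing finite-state sources. The error in the growth rate can be as large as the alphabet permits, at all orders simultaneously (Theorem 1). A model of order $k$ can turn a single correlation between the ends of a word into a two-dimensional spin system, whose free energy then replaces the true rate (Theorems 2 and 3). No algorithm can recognize the sources for which the procedure works (Theorem 4). However, under a condition of Kaijser [11], which allows both zero probabilities and strings with unbounded memory, it does work for all sufficiently small moments (Theorem 5).

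In Section 2 the languages and their approximations are defined. In Section 3 the tools for evaluating growth rates are prepared. The theorems are stated and proved in Section 4, and conclusions are drawn in Section 5.

## 2. Languages

Let $\mathcal X$ be an alphabet of $n$ letters. The length of a string $w$ is $|w|$, and $w_i^j=w_i\cdots w_j$. Logarithms are natural. The positive constants $C$ and $c$ may change from line to line.

### 2.1. Finite-state Languages

A *finite-state language* is given by nonnegative $d\times d$ matrices $A_a$, $a\in\mathcal X$, whose sum is stochastic and irreducible. Let $\pi>0$ be the stationary row vector of the sum and $\mathbf 1$ the column of ones. The probability of a string is

$$p(w)=\pi A_w\mathbf 1,\qquad A_w=A_{w_1}\cdots A_{w_{|w|}}.$$

The language is *mixing* if the sum is also aperiodic. Since $\pi>0$,

$$p(uv)\le C\,p(u)\,p(v),\tag{1}$$

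so for every $s>0$ the limit

$$\Phi(s)=\lim_{m\to\infty}\frac1m\log\sum_{|w|=m}p(w)^s$$

exists. For $s\ne1$, the quotient $\Phi(s)/(1-s)$ is the Rényi entropy rate of order $s$.

Let $g(w)$ be the position of $w$ when the strings of length $m$ are listed by decreasing probability. Arikan [5] proved that, for $\rho>0$ and $s=1/(1+\rho)$,

$$(1+m\log n)^{-\rho}\Big(\sum_w p(w)^s\Big)^{1+\rho}\le\sum_w p(w)g(w)^\rho\le\Big(\sum_w p(w)^s\Big)^{1+\rho}.$$

Thus $\Phi$ gives the growth rates of all positive moments. In particular, the guesswork $G(m)=\sum_w p(w)g(w)$ satisfies

$$\beta:=\lim_{m\to\infty}G(m)^{1/m}=e^{2\Phi(1/2)}\in[1,n].$$

### 2.2. Approximation of Order $k$

As in [1,9], first order means independent letters and second order means digrams. In order $k$ one puts $p_k(w)=p(w)$ for $|w|\le k$. For $|w|=L>k$,

$$p_k(w)=\prod_{i=1}^{L-k+1}p\big(w_i^{i+k-1}\big)\Big/\prod_{i=2}^{L-k+1}p\big(w_i^{i+k-2}\big),\tag{2}$$

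with $0/0=0$ and probability 1 for the empty string. This is again a finite-state language, whose states are the $(k-1)$-grams of positive probability. The corresponding quantities are denoted by $\Phi_k(s)$ and $\beta_k$. Hence $\beta_k$ is the growth rate that the approximation *predicts*.

The approximation can also be used in an attack. Let $\tilde G_k(m)$ be the average number of guesses when the string is drawn from $p$ but the list is sorted by $p_k$, with ties in uniformly random order. Put

$$\tilde\beta_k=\liminf_{m\to\infty}\tilde G_k(m)^{1/m}.$$

### 2.3. Word Languages

Let $\mathcal X=\mathcal A\cup\{\#\}$, where the space $\#$ has positive probability. A *word language* is a finite-state language satisfying

$$p(u\#v)=p(u\#)\,p(\#v)/p(\#)\qquad\text{for all }u,v.$$

The text then consists of independent words $w\in\mathcal A^*$, possibly empty, with distribution $q(w)=p(\#w\#)/p(\#)$. This is the model of Shannon's first-order word approximation.

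The letters preceding a space do not affect the conditional probabilities after it. Therefore $p_k$ is also a word language for $k\ge2$. Its word distribution $q_k$ satisfies

$$q_k(w)=q(w)\quad\text{if }|w|\le k-2,\qquad q_k(w)\le p_k(w)/p(\#)\quad\text{for all }w.\tag{3}$$

## 3. Evaluation of Guesswork

### 3.1. Renewal

For a word language and a fixed $s>0$ define

$$R(x)=\sum_{w\in\mathcal A^*}q(w)^se^{-x(|w|+1)},\qquad Y_{k,L}=\sum_{w\in\mathcal A^L}p_k(w)^s.$$

The first lemma is a standard renewal argument.

**Lemma 1.** *If $x>\Phi(s)$ then $R(x)<1$. If $x<\Phi(s)$ then $1<R(x)\le\infty$.*

*Proof.* Let $Z_m$ be the sum of $p(v)^s$ over the strings of length $m+1$ that begin and end with a space. Then

$$\sum_{m\ge0}Z_me^{-xm}=p(\#)^s\sum_{j\ge0}R(x)^j.$$

For any string $v$, some entry of $A_v$ is at least $p(v)/d$. By irreducibility, $v$ can be extended by at most $d$ letters on each side to a string that begins and ends with a space and has probability at least $c\,p(v)$. The series on the left therefore converges for $x>\Phi(s)$ and diverges for $x<\Phi(s)$. Finally, $R$ is strictly decreasing where it is finite. ∎

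**Lemma 2.** *For a word language and $s>0$:*

*(a) $\liminf_k\Phi_k(s)\ge\Phi(s)$.*

*(b) $\Phi_k(s)\ge\limsup_L L^{-1}\log Y_{k,L}$.*

*(c) If $Y_{k,L}\le Ce^{\psi L}$ for all large $k$ and all $L\ge k-1$, then $\limsup_k\Phi_k(s)\le\max\{\Phi(s),\psi\}$.*

*Proof.* Part (b) is immediate. Let $R_k$ be formed from $q_k$. If $x<\Phi(s)$, a finite part of the series $R(x)$ already exceeds 1, so $R_k(x)>1$ for large $k$ by Equation (3). If $x>\max\{\Phi(s),\psi\}$, then Equation (3) gives

$$R_k(x)\le R(x)+C\sum_{L\ge k-1}e^{(\psi-x)L}<1$$

for large $k$. Parts (a) and (c) now follow from Lemma 1, applied to $p_k$. ∎

### 3.2. Lattice models

Let $\mathcal S$ be a finite set of spins and let $U,V:\mathcal S^2\to\mathbb R$. For a finite region $\Lambda\subset\mathbb Z^2$ consider the partition function

$$\sum_{\sigma\in\mathcal S^\Lambda}\exp\Big(\sum U(\sigma_z,\sigma_{z+e_1})+\sum V(\sigma_z,\sigma_{z+e_2})\Big),$$

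where the inner sums run over the bonds in $\Lambda$. Its logarithm divided by $|\Lambda|$ has a limit $F(U,V)$ along every sequence of regions whose ratio of boundary to volume tends to zero [12, Chapter 3]. This limit will be called the *free energy*.

Its one-dimensional counterpart is

$$\Xi_{k,L}=\sum_{\sigma\in\mathcal S^L}\exp\Big(\sum_iU(\sigma_i,\sigma_{i+k-1})+\sum_iV(\sigma_i,\sigma_{i+k-2})\Big),$$

where the inner sums run over the pairs in $\{1,\dots,L\}$. The two are connected by winding the line into a screw, an idea of Kramers and Wannier [13].

**Lemma 3.** *Suppose that a word language satisfies, for a given $s$ and some $\kappa>0$,*

$$Y_{k,L}=e^{O(1)}\kappa^L\,\Xi_{k,L}\qquad\text{uniformly in }k\ge3,\ L\ge k-1.$$

*Suppose also that $\Xi_{k,L+L'}\ge\Xi_{k,L}\,\Xi_{k,L'}$ for all $L,L'$. Then*

$$\lim_{k\to\infty}\Phi_k(s)=\max\{\Phi(s),\ \log\kappa+F(U,V)\}.$$

*Proof.* By Fekete's lemma, $\psi_k=\lim_LL^{-1}\log\Xi_{k,L}$ exists and $\Xi_{k,L}\le e^{\psi_kL}$.

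Take $L=h(k-1)$. Write $i-1=u(k-1)+v$ with $0\le u<h$ and $0\le v<k-1$, and send $i$ to $(u+v,-v)\in\mathbb Z^2$. A step of length $k-1$ becomes $e_1$. A step of length $k-2$ becomes $e_2$, except for the $h$ steps that start at $v=0$. Thus $\log\Xi_{k,L}$ differs by $O(h)$ from the logarithm of the partition function of a parallelogram with $h(k-1)$ sites.

Letting first $h$ and then $k$ tend to infinity gives $\psi_k\to F(U,V)$. The assertion follows from Lemma 2. ∎

### 3.3. Tilting

The existence of the process $\mu$ in the next lemma is due to Feng and Lau [14]. The construction below uses eigenmeasures, as in [15], because the explicit form of $\mu$ and its behaviour near $s=1$ are needed.

**Lemma 4.** *For every finite-state language and every $s>0$ there are probability measures $\alpha$ on $\{\xi\ge0:\xi\mathbf 1=1\}$ and $\alpha'$ on $\{\eta\ge0:\pi\eta=1\}$ with the following properties. For nonnegative matrices $M$ let $B(M)=\iint(\xi M\eta)^s\,d\alpha(\xi)\,d\alpha'(\eta)$. For $p(w)>0$ let*

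$$b(w)=\frac{B(A_w)}{B(I)\,p(w)^s},\qquad b'(w)=\frac{\int(\pi A_w\eta)^s\,d\alpha'(\eta)}{p(w)^s}.$$

*Then $\log b$ is bounded, and*

$$\mu(w)=e^{-|w|\Phi(s)}\,p(w)^s\,b(w)\tag{4}$$

*defines a stationary process with the same support as $p$. As $s\to1$, $\Phi(s)\to0$, and $b$ and $b'$ tend to 1 uniformly in $w$.*

*Proof.* Send a point mass at $\xi$ to the sum of the masses $(\xi A_a\mathbf 1)^s$, placed at the points $\xi A_a/(\xi A_a\mathbf 1)$. This defines a weakly continuous linear map on measures. It multiplies the total mass by at least $n^{-s}$, since $\sum_a\xi A_a\mathbf 1=1$. The Schauder–Tychonoff theorem gives a probability measure $\alpha$ and a number $z>0$ with

$$\int\sum_a\chi(\xi A_a)\,d\alpha=z\int\chi\,d\alpha\tag{5}$$

for every continuous $\chi$ that is homogeneous of degree $s$. In the same way, the action $\eta\mapsto A_a\eta$ gives $\alpha'$ and $z'$.

Equation (5) implies

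$$z^{|w|}\int\xi_j^s\,d\alpha\ge(A_w)_{ij}^s\int\xi_i^s\,d\alpha.$$

By irreducibility all these integrals are positive, and the same holds for $\alpha'$. Hence $B(M)$ is comparable to $(\max_{ij} M_{ij})^s$, and so to $(\pi M\mathbf 1)^s$. Thus $\log b$ is bounded.

Further,

$$\sum_aB(A_aM)=zB(M),\qquad\sum_aB(MA_a)=z'B(M).$$

Taking $M=I$ gives $z=z'$. Therefore $z^{-|w|}B(A_w)/B(I)$ defines a stationary process. Summation over $|w|=m$ shows that $z=e^{\Phi(s)}$.

Now let $s\to1$. Then $t^s\to t$ uniformly for bounded $t\ge0$, so $z\to1$. By Equation (5), every limit point of the mean of $\alpha$ is a stationary vector of $\sum_aA_a$, and hence equals $\pi$. Similarly the mean of $\alpha'$ tends to $\mathbf 1$. Consequently $B(M)$ and $\int(\pi M\eta)^s\,d\alpha'$ tend to 1 uniformly on the compact set $\{M\ge0:\pi M\mathbf 1=1\}$. This set contains $I$ and all the matrices $A_w/p(w)$. ∎

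## 4. Results

### 4.1. A worst-case language

The quantities $\beta$, $\beta_k$ and $\tilde\beta_k$ always lie in $[1,n]$. The first theorem shows that the whole of this range can separate the true value from the others.

**Theorem 1.** *For every $n\ge2$ and $\varepsilon>0$ there is a mixing finite-state language on $n$ letters such that*

$$\beta\le1+\varepsilon,\qquad\text{while}\qquad\beta_k\ge n-\varepsilon\quad\text{and}\quad\tilde\beta_k\ge n-\varepsilon\quad\text{for every }k\ge1.$$

The language consists mostly of a fixed filler, which looks random to the low orders. The filler is interrupted by rare bursts, whose tendency to continue is misjudged by the high orders.

*Proof.* **Construction.** Let the letters be $0,\dots,n-1$. Let $r>n$ be a large prime, and put $\ell=r^2$ and $T=2n\ell$.

- A *cell* is a string of length $r$ that ends in 1.
- A *block* is the marker $10^{2r-2}1$ followed by $r-2$ cells. It has length $\ell$, and it begins and ends with 1.
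- A *chunk* is a string $0\,1^{2\ell}\,y\,0$, where $y$ consists of $\ell$ cells. There are $D=n^{(r-1)\ell}$ chunks.
- The *filler* $f$ is the concatenation of all chunks in a fixed order. It begins and ends with 0.

Put $N=\lfloor n^{(r-1)(r-2)}/T\rfloor-1$. For the residues $j$ modulo $T$ choose disjoint sets $\mathcal C_j$ of $N$ blocks each, and distinct blocks $b_j$ outside these sets. As $r\to\infty$,

$$N^{1/\ell}\to n,\qquad(D!)^{1/|f|}\to n.\tag{6}$$

Let $0<\delta\le1/4$. The text is the stationary concatenation of independent *phrases*. A phrase is $f$ followed by a *burst*, which is chosen as follows.

- For each $L\ge1$, with probability $\delta^L$, it consists of $L$ independent uniform blocks from $\mathcal C_{L\bmod T}$.
- For each $L\ge1$, with probability $\delta2^{-L}$, it consists of $L$ copies of $b_{L\bmod T}$.
- With the remaining probability, which exceeds $1/3$, it is empty.

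Given the kind of burst and the residue of $L$, the number of further groups of $T$ blocks is geometrically distributed. The language is therefore finite-state. The phrase lengths $|f|$ and $|f|+\ell$ are coprime, because $|f|=D(r\ell+2\ell+2)$ is not divisible by $r$. So the language is mixing.

The marker occurs in the text only at the start of a block. Let $\gamma$ be the reciprocal of the mean phrase length.

**The true guesswork.** Replace the first letter of every phrase by a new symbol $\#$. This gives a word language. It cannot decrease $\Phi(1/2)$, since the square root is subadditive. For $s=1/2$ and $x=\frac12\log(1+\varepsilon)$,

$$R(x)\le e^{-x|f|}+\sum_{L\ge1}(N\delta)^{L/2}+\delta^{1/2}\sum_{L\ge1}2^{-L/2}.$$

This is less than 1 for small $\delta$, and then $\beta\le1+\varepsilon$ by Lemma 1.

**Orders $k>2\ell$.** Let $v$ be a substring of a concatenation of blocks from $\mathcal C_j$. Suppose that $|v|\ge2\ell$ and that $v$ meets $K$ of the blocks.

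The string $v$ contains a whole block. Wherever $v$ occurs in the text, this block determines the alignment, the kind of burst and the residue. All $K$ pieces of $v$ lie in the same burst, since a burst is preceded and followed by 0 whereas blocks begin and end with 1. Hence

$$p(v)=\gamma\,t_K\,u(v),\qquad t_K=\sum_{L\ge K,\ L\equiv j}(L-K+1)\,\delta^L.\tag{7}$$

Here $u(v)$ is the probability that $K$ independent uniform blocks from $\mathcal C_j$ agree with $v$ in the positions it covers.

Now fix $K=\lceil(k-1)/\ell\rceil$. This is the number of blocks met by a context of $k-1$ letters that ends at a block boundary. By Equation (7), the $p_k$-probability of the first letter of the next block is $t_{K+1}/t_K$. The other letters of that block have their conditional probabilities under the uniform distribution on $\mathcal C_j$. Thus every block after the first $K$ contributes the factor $t_{K+1}/(Nt_K)$ to $p_k$.

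Choose $j\equiv K+1$. Every term of $t_K$ then has $L\ge K+1$, so $t_K\le2t_{K+1}$. Consequently, for every $m$,

$$\text{at least }cN^{m/\ell}\text{ strings of length }m\text{ have }p_k\ge c\,(2N)^{-m/\ell},\tag{8}$$

where $c$ may depend on $k$ but not on $m$. Summing square roots gives $\beta_k\ge(N/2)^{1/\ell}$.

Next choose $j\equiv K$, and let $y_m$ be the prefix of length $m$ of $b_jb_j\cdots$. For its substrings Equation (7) holds with $u=1$ and with $\delta2^{-L}$ in place of $\delta^L$. In this case

$$\frac{t_{K+1}}{t_K}\le\sum_{i\ge1}iT2^{-iT}\le4T2^{-T}<\frac1{2N},$$

because $8TN<8n^\ell\le2^T$. So $p_k(y_m)\le C(4T2^{-T})^{m/\ell}$, and for large $m$ all the strings in Equation (8) are guessed before $y_m$. But $p(y_m)\ge c\,2^{-m/\ell}$. Hence $\tilde\beta_k\ge(N/2)^{1/\ell}$.

**Orders $k\le2\ell$.** Let $z_m$ be the prefix of length $m$ of $ff\cdots$, and put $h=\lfloor m/|f|\rfloor-1$. Then $p(z_m)\ge\gamma3^{-h-1}$.

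Rearrange the chunks within each of the first $h$ copies of $f$. All chunks begin with the same $2\ell+1$ letters, so the initial $k-1$ letters and the $k$-gram counts are unchanged. This gives $(D!)^h$ strings with the same value of $p_k$ as $z_m$. With random ties, the expected position of $z_m$ is at least half this number. Hence $\tilde\beta_k\ge(D!/3)^{1/|f|}$.

Let $\nu$ denote the frequencies of substrings in the periodic sequence $ff\cdots$. Then

$$\lim_{m\to\infty}-\frac1m\log p_k(z_m)=-\sum_{|v|=k}\nu(v)\log\frac{p(v)}{p(v_1^{k-1})}.$$

As $\delta\to0$ we have $p(v)\to\nu(v)$, so the right side tends to a conditional entropy, which is at most $\log n$. For small $\delta$ it is therefore below $\log n+1/r$ for all $k\le2\ell$. Summing $p_k^{1/2}$ over the rearrangements gives

$$\beta_k\ge(D!)^{2/|f|}\big/(ne^{1/r}).$$

By Equation (6), all the lower bounds tend to $n$ as $r\to\infty$. It remains to choose first $r$ large and then $\delta$ small. ∎

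### 4.2. A language on the English alphabet

The failure does not require an elaborate source. Take 26 letters and a space. Give 13 of the letters the spin $+1$ and the other 13 the spin $-1$. Let the words be independent, with length $L\ge0$ having probability $0.9\cdot10^{-L}$. Given its length, a word is uniform subject to one rule: *the first and the last letter have the same spin*.

This is a mixing word language with four states. One state starts a word, two remember the first spin, and one writes the closing space.

Onsager's free energy [16] of the Ising model, $U=V=K\sigma\sigma'$ with $K\ge0$, is

$$F_{\mathrm I}(K)=\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[\cosh^22K-\sinh2K\,(\cos\vartheta+\cos\vartheta')\big]\,d\vartheta\,d\vartheta'.$$

**Theorem 2.** *Let $\tanh J=0.81$. For this language and every $s>0$,*

$$\lim_{k\to\infty}\Phi_k(s)=\max\{\Phi(s),\ \log13-s\log260+F_{\mathrm I}(sJ)\}.$$

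*In particular,*

$$\beta<6<\lim_{k\to\infty}\beta_k=0.65\,e^{2F_{\mathrm I}(J/2)}.$$

*Proof.* Put $\lambda=1/260$. Each position of the text holds a space with probability $0.9$, independently of the others.

Suppose that $L\ge2$ consecutive positions hold letters. With probability $0.81$ they form a whole word. Otherwise an end letter of the word lies outside them, and the $L$ letters are independent and uniform. A string $v$ of $L\ge2$ letters with spins $\sigma_1,\dots,\sigma_L$ therefore has probability

$$p(v)=\lambda^L(1+0.81\,\sigma_1\sigma_L)=\lambda^Le^{J\sigma_1\sigma_L}/\cosh J.\tag{9}$$

Insert this in Equation (2). Uniformly in $k\ge3$ and in strings $w$ of $L\ge k-1$ letters,

$$p_k(w)=e^{O(1)}\lambda^L\exp\Big(J\sum_i\sigma_i\sigma_{i+k-1}-J\sum_i\sigma_i\sigma_{i+k-2}\Big).\tag{10}$$

Hence $Y_{k,L}=e^{O(1)}(13\lambda^s)^L\,\Xi_{k,L}$, with $U=-V=sJ\sigma\sigma'$.

In $\Xi_{k,L+L'}$, reversing the last $L'$ spins changes only the sign of the interaction between the two parts. Since $\cosh\ge1$, it follows that $\Xi_{k,L+L'}\ge\Xi_{k,L}\Xi_{k,L'}$. Reversing every second row of $\mathbb Z^2$ shows that $F(U,V)=F_{\mathrm I}(sJ)$. Lemma 3 now gives the first assertion.

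With $y=26\lambda^se^{-x}<1$, the word distribution gives

$$R(x)=0.9^se^{-x}\Big(1+y+2^{s-1}\frac{y^2}{1-y}\Big).$$

For $s=1/2$ and $e^{2x}=6$ one has $y^2=13/30$ and $R(x)=0.989\ldots<1$. Thus $\beta<6$.

On the other hand, the ground state alone gives $F_{\mathrm I}(K)\ge2K$. Therefore

$$0.65\,e^{2F_{\mathrm I}(J/2)}\ge0.65\,e^{2J}=0.65\cdot\frac{181}{19}>6.19.\qquad∎$$

Numerically, $\beta\approx5.95$ and $\lim_k\beta_k\approx6.37$. The mechanism is visible in Equations (9) and (10). In the true language a word carries one interaction, between its ends. The approximation cannot see where a long word began, and applies this interaction to every window.

### 4.3. Arbitrary lattice models

**Theorem 3.** *Let $\mathcal S$ be finite, let $U,V:\mathcal S^2\to\mathbb R$, and let $\mathcal I\subset(0,1)$ be compact. There are a mixing word language and constants $c_0,c_1$ such that*

$$\lim_{k\to\infty}\Phi_k(s)=F(sU,sV)+c_0+c_1s>\Phi(s)\qquad\text{for all }s\in\mathcal I.$$

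*Proof.* Adding constants to $U$ and $V$ changes only $c_1$, so assume $1\le U,V\le H$. Let $\mathcal A$ be the union of two disjoint copies $\mathcal A_0,\mathcal A_1$ of $\mathcal S\times\{1,\dots,M\}$. Regard $U$ and $V$ as functions of letters. Put $N=M|\mathcal S|$ and $\lambda=e^{-2H}/(4N)$.

For $w\in\mathcal A_j^L$ with $L\ge1$ define

$$P(w)=\begin{cases}\lambda^Le^{U(w_1,w_L)}&\text{if }L\equiv j\pmod2,\\ \lambda^Le^{-V(w_1,w_L)}&\text{otherwise.}\end{cases}$$

Put $P(w)=0$ if $w$ mixes the two copies. For nonempty $w$ let

$$q(w)=P(w)-\sum_aP(aw)-\sum_bP(wb)+\sum_{a,b}P(awb).$$

Since $N\lambda e^{H}=e^{-H}/4$, we have $0\le q\le P$ and $\sum_w P(w)\le\frac23e^{-H}<1$. Give the remaining probability to the empty word.

The number $q(w)\lambda^{-|w|}$ depends only on the copy, the parity of $|w|$ and the two end letters. A word can therefore be generated by choosing these data and then a geometrically distributed number of pairs of uniform letters. This defines a finite-state word language. It is mixing because the empty word has positive probability.

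For a nonempty string $w$ without spaces, telescoping gives

$$p(w)=p(\#)\sum_{u,v\in\mathcal A^*}q(uwv)=p(\#)P(w).$$

Apply Equation (2) with $k\ge3$ and $L\ge k-1$. For $w\in\mathcal A_j^L$ with $j\equiv k$,

$$p_k(w)=e^{O(1)}\lambda^L\exp\Big(\sum_iU(w_i,w_{i+k-1})+\sum_iV(w_i,w_{i+k-2})\Big).$$

In the other copy both sums are negative or empty, so $p_k(w)\le C\lambda^L$. Mixed strings have probability zero. Thus $Y_{k,L}=e^{O(1)}(M\lambda^s)^L\,\Xi_{k,L}$ for the interactions $sU$ and $sV$.

These interactions are positive, so $\Xi_{k,L}$ is supermultiplicative. By Lemma 3, $\Phi_k(s)$ tends to the larger of $\Phi(s)$ and

$$\psi=\log M+s\log\lambda+F(sU,sV)\ge\log(N\lambda^s)+2s.$$

At $x=\log(N\lambda^s)+s$ one has

$$R(x)\le e^{-x}\Big(1+\frac{2e^H}{e^s-1}\Big).$$

Here $e^x\ge N^{1-s}e^{-2H}/4$, which tends to infinity with $M$, uniformly on $\mathcal I$. For large $M$, Lemma 1 gives $\Phi(s)\le x<\psi$. ∎

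If only the copy $\mathcal A_0$ is used, the same proof gives the limit $\psi$ along even $k$ and an upper limit of at most $x$ along odd $k$. So $\beta_k$ need not converge at all.

### 4.4. Undecidability

The following theorem of Condon and Lipton [17] is used. A full proof is given by Rote [18, Theorem 7].

*No algorithm can decide, for a probabilistic finite automaton with rational transition probabilities, which of the following cases holds, given that one of them does:*

- *(N) every input is accepted with probability at most $0.01$;*
- *(Y) some input is accepted with probability greater than $0.99$.*

**Theorem 4.** *No algorithm decides, from the rational matrices of a mixing word language, whether $\beta_k\to\beta$. This remains true if it is given that $\beta<17.2$ and that either $\beta_k\to\beta$ or $\liminf_k\beta_k>22$.*

*Proof.* Let an automaton with input alphabet $\Sigma$ be given. A letter of the language is a pair consisting of a base letter and an *accent*. There are 100 base letters, 50 of each spin. The accent is an element of $\Sigma$ or a blank.

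Each element of $\Sigma$ has the weight $\omega=(100|\Sigma|)^{-2}$, and the blank has the remaining weight $\omega_0\ge0.9999$. The sum $\Omega$ of the square roots of the weights lies in $[1,1.01]$.

For a string $w$ of letters, let $\omega(w)$ be the product of the weights of its accents. Let $\operatorname{acc}(w)$ be the probability that the automaton accepts its sequence of accents, with the blanks deleted. With $\lambda=1/1000$ and $L=|w|$, put

$$q(w)=0.9\,\lambda^L\omega(w)\big(1+\operatorname{acc}(w)\,\sigma_1\sigma_L\big),$$

where the last factor is omitted for $L\le1$.

This is a mixing word language with computable rational matrices. Indeed, the source draws the word length as in Section 4.2, remembers the first spin, and runs the automaton on the accents. It forces the last spin to equal the first exactly when the automaton accepts. As in Equation (9), a string of $L\ge2$ letters has probability

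$$p(v)=\lambda^L\omega(v)\big(1+0.81\operatorname{acc}(v)\,\sigma_1\sigma_L\big).\tag{11}$$

Take $s=1/2$. For $0\le t\le1$, the mean of $(1+t)^{1/2}$ and $(1-t)^{1/2}$ lies in $[2^{-1/2},1]$. Summing the geometric series in $R$ and using Lemma 1 therefore gives

$$\sqrt{10}\,\Omega+\sqrt{0.45}\le\sqrt\beta\le\sqrt{10}\,\Omega+\sqrt{0.9}.$$

In particular, $\beta<17.2$.

In case (N), Equations (2) and (11) give $p_k(w)\le(1.02\lambda)^L\omega(w)$ for $k\ge3$. Hence $Y_{k,L}\le(\sqrt{10.2}\,\Omega)^L$. Since $\sqrt{10.2}\,\Omega<\sqrt\beta$, Lemma 2 shows that $\beta_k\to\beta$.

In case (Y), let $y$ be an input accepted with probability greater than $0.99$, and let $k$ be large. Consider strings whose accents and spins have period $k-1$. Within one period, let the accents be $y$ followed by blanks, and let the spins alternate. There are $50^L$ such strings of length $L$.

Take a window of length $k$ that starts at position $i$ of a period, where $|y|+2\le i\le k-1$. Apart from blanks, both the window and its prefix of length $k-1$ carry exactly the accents $y$. The end spins of the window are equal, and those of the prefix are opposite. Since $0.81\cdot0.99>0.8$, the conditional probability of the last letter is at least

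$$\lambda\omega_0\,\frac{1+0.8}{1-0.8}=9\lambda\omega_0.$$

For the other $|y|+1$ windows of the period it is at least a positive constant independent of $k$. By Lemma 2(b),

$$\liminf_k\beta_k\ge50^2\cdot9\lambda\omega_0>22.$$

An algorithm deciding convergence would thus distinguish (N) from (Y). ∎

### 4.5. Error estimates

A nonnegative matrix $M$ is *subrectangular* if $M_{ij}M_{i'j'}>0$ implies $M_{ij'}M_{i'j}>0$. *Kaijser's condition* [11] is that $A_{u_0}$ is nonzero and subrectangular for some string $u_0$.

The condition holds if some $A_{u_0}$ is positive, and also if some string determines the current state. In particular, it holds for the languages of Theorems 2–4, where a space determines the state.

**Theorem 5.** *Let $p$ be a finite-state language.*

*(a) For every $s>0$, the sums $\sum_{k=1}^K(\Phi_k(s)-\Phi(s))$ are bounded below. In particular, $\limsup_k\beta_k\ge\beta$.*

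*(b) If Kaijser's condition holds, there are $\varepsilon_0>0$, $\theta<1$ and $C$, depending on the language, such that*

$$|\Phi_k(s)-\Phi(s)|\le C\theta^k\qquad\text{for all }k\text{ and all }|s-1|<\varepsilon_0.$$

*Proof.* Let $X_1,X_2,\dots$ be the process $\mu$ of Lemma 4, and let $E$ denote expectation under $\mu$. For a $k$-gram $e$, let $e^-$ and $e^+$ be obtained by deleting its last and its first letter, respectively. Equation (4) gives

$$\Big(\frac{p(e)}{p(e^-)}\Big)^s=e^{\Phi(s)}\,\frac{\mu(e)}{\mu(e^-)}\,e^{\varphi(e)},\qquad\varphi(e)=\log\frac{b(e^-)}{b(e)}.$$

Let $\mu_k$ be the approximation of order $k$ of $\mu$. It follows that

$$\Phi_k(s)-\Phi(s)=\lim_{m\to\infty}\frac1m\log E_{\mu_k}\exp\sum_{i=1}^m\varphi\big(X_i^{i+k-1}\big)\ \ge\ E\,\varphi(X_1^k),\tag{12}$$

by Jensen's inequality. The right side equals $E\log b(X_1^{k-1})-E\log b(X_1^k)$. These differences telescope, and $\log b$ is bounded. This proves (a).

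For (b), let $k\ge2$ and let $s$ be close to 1. All constants below are uniform in such $s$. Adding $\log b'(e^+)-\log b'(e^-)$ to $\varphi(e)$ does not affect Equation (12). From now on, therefore, take

$$\varphi(e)=\log\frac{b(e^-)\,b'(e)}{b'(e^-)\,b(e)}+\log\frac{b'(e^+)}{b'(e)}.\tag{13}$$

By Lemma 4, $|\varphi|\le\varepsilon(s)$ for all $k$, where $\varepsilon(s)\to0$ as $s\to1$.

**Step 1: $\varphi$ is small on most windows.** Let $\nu(w)$ be the largest number of disjoint copies of $u_0$ in $w$. If $\nu(w)\ge1$, then $A_w$ is subrectangular, and its nonzero columns have a common support.

Birkhoff's theorem [19] states that a positive matrix contracts Hilbert's projective metric by a factor less than 1, while nonnegative matrices do not expand it. Apply it to the positive part of $A_{u_0}$. The nonzero columns of $A_w$ are then within distance $C\tau^{\nu(w)}$ of one another, for some $\tau\in(0,1)$. Hence, for all nonnegative vectors,

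$$(\xi A_w\eta)(\xi'A_w\eta')\le\exp\big(C\tau^{\nu(w)}\big)\,(\xi A_w\eta')(\xi'A_w\eta).\tag{14}$$

With $e=wa$, the first quotient in Equation (13) is

$$\frac{\iiint(\xi A_w\eta)^s(\pi A_wA_a\eta')^s\,d\alpha(\xi)\,d\alpha'(\eta)\,d\alpha'(\eta')}{\iiint(\xi A_wA_a\eta')^s(\pi A_w\eta)^s\,d\alpha(\xi)\,d\alpha'(\eta)\,d\alpha'(\eta')}.$$

With $e=aw$, the second is

$$\frac{\int(\pi A_w\eta)^s(\pi A_aA_w\mathbf 1)^s\,d\alpha'(\eta)}{\int(\pi A_w\mathbf 1)^s(\pi A_aA_w\eta)^s\,d\alpha'(\eta)}.$$

In both cases Equation (14) compares the integrands in both directions, and $\nu(w)\ge\nu(e)-1$. After enlarging $C$ to cover $\nu(e)\le1$, we obtain

$$|\varphi(e)|\le\min\{\varepsilon(s),\,C\tau^{\nu(e)}\}.$$

**Step 2: a conditional estimate.** By irreducibility, from every state the string $u_0$ is written within a bounded number of steps with probability at least $c$. Therefore

$$\sum_{|x|=j}p(x)\tau^{\nu(x)}\le C\theta_0^j\qquad\text{for some }\theta_0<1.$$

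For $s\ge1$ the same bound holds with $p(x)^s$ in place of $p(x)$. For $s<1$, Hölder's inequality gives the bound $n^{j(1-s)}(C\theta_0^j)^s$.

Equations (1) and (4) give $\mu(xy)\le Ce^{-j\Phi(s)}p(x)^s\mu(y)$ for $|x|=j$. Moreover $\Phi(s)\to0$ as $s\to1$. Put $W=|\varphi(X_1^k)|$. For some $\theta<1$ and all $s$ sufficiently close to 1, it follows that

$$E\big[W\mid X_{j+1}^{j+k}\big]\le\varepsilon_j:=\min\{\varepsilon(s),\,C\theta^j\},\qquad0\le j\le k.\tag{15}$$

Taking $j=k$ and using Equation (12) gives $\Phi_k(s)-\Phi(s)\ge-C\theta^k$.

**Step 3: the upper bound.** By Equation (12), $\Lambda=e^{\Phi_k(s)-\Phi(s)}$ is the Perron eigenvalue of the irreducible matrix whose entry at $(e^-,e^+)$ is $e^{\varphi(e)}\mu(e)/\mu(e^-)$. Let $f>0$ be its right eigenvector. Put $f_j=f(X_{j+1}^{j+k-1})$, normalized so that $Ef_0^2=1$, and put $\mathcal E=E(f_1-f_0)^2$.

Assume $\varepsilon(s)\le1$, so that $e^{\varphi(X_1^k)}\le1+2W$. Then

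$$\Lambda=E\big[e^{\varphi(X_1^k)}f_0f_1\big]\le1-\tfrac12\mathcal E+E[Wf_0^2]+E[Wf_1^2].\tag{16}$$

The difference $f_{j+1}-f_j$ is a function of $X_{j+1}^{j+k}$, and $f_k$ is a function of $X_{k+1}^{2k}$. Equation (15) and stationarity therefore give

$$E\big[W(f_{j+1}-f_j)^2\big]\le\varepsilon_j\mathcal E\quad(0\le j<k),\qquad E[Wf_k^2]\le\varepsilon_k.$$

Let $S=\sum_{j\ge0}\sqrt{\varepsilon_j}$. By Minkowski's inequality with the weight $W$, both $E[Wf_0^2]$ and $E[Wf_1^2]$ are at most

$$\big(S\sqrt{\mathcal E}+\sqrt{\varepsilon_k}\big)^2\le2S^2\mathcal E+2\varepsilon_k.$$

Equation (16) becomes

$$\Lambda\le1-\big(\tfrac12-4S^2\big)\mathcal E+4\varepsilon_k.$$

As $s\to1$, dominated convergence gives $S\to0$. Once $S^2\le1/8$, we have $\Lambda\le1+4C\theta^k$, which proves (b). ∎

In terms of guessing, part (b) covers all moments of order $\rho$ below a threshold that depends on the language. This dependence cannot be removed. For any given $\rho>0$, Theorem 3 provides a language that satisfies Kaijser's condition and for which the limit at $s=1/(1+\rho)$ is wrong.

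## 5. Conclusion

Shannon's approximations recover the entropy of every stationary language, but they do not recover the growth rate of guesswork even for all mixing finite-state languages. A language that is almost trivial to guess can appear almost uniformly random at every order, and attacks based on these approximations can have almost the growth rate of exhaustive search. When the predicted rates of a finite-state language do converge, any error is an overestimate of its strength, by Theorem 5(a). The limit can be the free energy of a two-dimensional lattice model, and there is no general algorithm for deciding whether it is correct.

The fault lies in the Markov extrapolation and not in the $k$-gram data. For every finite-state language, summing Equation (4) gives

$$\Big(\sum_{|w|=k}\sqrt{p(w)}\Big)^{2/k}=\beta\,\big(1+O(1/k)\big),$$

as already follows from [14]. Arikan's expression, applied directly to the table of $k$-grams, thus converges to the correct rate.

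The results concern exact, unsmoothed $k$-gram probabilities and the limit of long strings at each fixed order. The examples are constructed, and nothing is claimed about the size of the error for English. It remains open whether Theorem 5(b) holds without Kaijser's condition.
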